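# Superposition Policies for the Variance-constrained Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk-constrained LQR has an affine optimal policy because its constraint looks only one step ahead. In this work, we constrain the $H$-step predictive variance of the state cost for any $H$, including the stationary variance $H=\infty$, and compete with all causal policies under noise with only four moments. First, we show that it nearly suffices to add up nonlinear responses to individual disturbances. A convex program yields such a policy that costs at most the optimal value $J^*$ and exceeds the risk tolerance by at most $4(J^*)^2$, whatever the dimension, dynamics, horizon and noise law. We then prove that it is NP-hard to replace $4$ by a sufficiently small constant. Furthermore, we design a primal-dual algorithm that attains the guarantee from one trajectory of an unknown system. Finally, we give an example where the guarantee is asymptotically exact while every affine policy loses an unbounded factor.

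## 1 Introduction

The linear quadratic regulator (LQR) optimizes an average, so it may respond poorly to rare and large disturbances. Exponential criteria (Jacobson, 1973) address this for light-tailed noise, but are infinite under heavy tails. The natural alternative is to constrain the stationary variance of the stage cost. This criterion is classical for finite Markov decision processes (MDPs) (Filar et al., 1989). For a linear system, it leads to a quartic, non-convex problem over nonlinear policies.

Tsiamis et al. (2020) obtained a tractable problem by keeping only the *one-step predictive* variance, for which the optimal policy is affine. Zhao et al. (2021) treated the average-cost case. Zhao and You (2021) proved strong duality over affine policies and gave a primal-dual learning method for bounded noise, developed further in Zhao et al. (2023). However, a one-step constraint charges a disturbance only when it arrives, and does not measure the variability it causes as it propagates. Tsiamis et al. (2021) point out this myopia, and note that longer horizons may destroy the quadratic form of the constraint.

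Recent work has widened the formulation. Talebi and Li (2025) study ergodic risk over linear gains, with strong duality when the risk does not involve the input. Wei et al. (2026) adapt predictive variance to finite-horizon costs with temporally coupled states. Teng et al. (2026) penalize the variance of the discounted return and find a stationary point among linear gains. For the variance of the cumulative reward in finite MDPs, Mannor and Tsitsiklis (2011) prove NP-hardness. We know of no result for the multi-step or stationary variance in LQR that compares an efficiently computable controller with the best causal policy.

In this paper, we provide such a result using *superposition policies*, which are sums of nonlinear responses to single disturbances. Controllers of this form are not new (Chatterjee et al., 2011). In particular, Yu and Ho (2020) show that they can improve on linear controllers under hard constraints. Our question is how much they lose against arbitrary policies. The main tool is the projection of Hájek (1968). Its boundedness in $L^p$ (Kwapień, 2010) would compare moments up to a constant factor, whereas we need to compare variances with leading constant one.

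Our contributions are as follows. Firstly, we prove that every policy is matched by a superposition policy, with no larger cost and with variance larger by at most four times the squared mean. This yields a convex relaxation for every horizon. Secondly, we show that an error of this order is achievable in polynomial time and, for the stationary variance, unavoidable unless P = NP. Thirdly, we give a primal-dual algorithm that learns such a policy under heavy-tailed noise. An example shows that affine policies admit no comparable guarantee once $H\ge2$.

## 2 Problem Formulation

Consider the fully observed system
$$x_{t+1}=Ax_t+Bu_t+w_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the noises $w_t$ are i.i.d. with mean $\bar w$ and covariance $W$. Let $e_t=w_t-\bar w$, and let $e$ be a generic copy of $e_t$. For $z=(x,u)$, write
$$q(z)=x^\top Qx,\qquad c(z)=q(z)+u^\top Ru .$$

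**Assumption 1.** $Q$ and $R$ are positive definite, $(A,B)$ is stabilizable, and $\mathbb E\|w_t\|^4<\infty$.

We work in steady state and identify a policy with its closed loop. Thus a *policy* $\pi$ is a stationary process $(z_t)_{t\in\mathbb Z}$ with finite second moments that satisfies (1), where $w_t$ is independent of the history $h_t=(z_s)_{s\le t}$. Nonlinearity, randomization and infinite memory are all allowed. Define
$$J(\pi)=\mathbb E\,c(z_t),\qquad V_H(\pi)=\mathbb E\big(q(z_t)-\mathbb E[q(z_t)\mid h_{t-H}]\big)^2,\qquad V_\infty(\pi)=\operatorname{Var}q(z_t).$$
For $H\in\{1,2,\dots,\infty\}$ and a risk tolerance $\rho>0$, we study
$$\text{minimize } J(\pi)\quad\text{subject to } V_H(\pi)\le\rho,\tag{2}$$
and denote the infimum by $J^*$. The case $H=1$ is the problem of Zhao and You (2021), whose exact solution is known. Our interest is in $H\ge2$.

## 3 Convex Optimization for Variance-constrained LQR

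In this section, we introduce superposition policies and a convex surrogate for the variance. We then derive a relaxation of (2) and show that the order of its error is optimal. Proofs are in the appendices.

### 3.1 Superposition Policies

Let $\mathcal S$ be the affine space of pairs $(\bar z,f)$, with $\bar z=(\bar x,\bar u)$ and measurable maps $f_k=(f_k^x,f_k^u):\mathbb R^n\to\mathbb R^{n+m}$ for $k\ge0$, such that
$$\begin{gathered}\bar x=A\bar x+B\bar u+\bar w,\qquad f_0^x(e)=e,\qquad f^x_{k+1}=Af_k^x+Bf_k^u,\\ \mathbb Ef_k(e)=0,\qquad \textstyle\sum_k\mathbb E\|f_k(e)\|^2<\infty .\end{gathered}\tag{3}$$
Here $\bar z$ is an equilibrium and $f(e)$ is the planned response to a single disturbance $e$. The associated *superposition policy* is
$$z_t=\bar z+\sum_{k\ge0}f_k(e_{t-1-k}).\tag{4}$$
The series converges in $L^2$ and satisfies (1). Its cost is $J(\bar z,f)=c(\bar z)+\sum_k\mathbb E\,c(f_k(e))$.

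For any stabilizing gain $K$, the policy is implemented by
$$u_t=-Kx_t+l+\sum_{k\ge0}a_k(e_{t-1-k}),\qquad l=\bar u+K\bar x,\quad a_k=f_k^u+Kf_k^x .\tag{5}$$
Affine policies, with or without memory, are those for which every $f_k$ is linear.

The *projection* of an arbitrary policy $\pi$ is the pair
$$\bar z=\mathbb Ez_0,\qquad f_k(e)=\mathbb E[z_0-\bar z\mid e_{-1-k}=e].\tag{6}$$

### 3.2 A Convex Surrogate for the Variance

Let $g$ be any positive semi-definite quadratic form in $z$, and let $V_H^g$ denote $V_H$ with $g$ in place of $q$. With $[s]_+=\max\{s,0\}$, define
$$\Psi^g_H(\bar z,f,y)=\sum_{0\le k<H}\mathbb E\,\big[g(\bar z+f_k(e))-y\big]_+^2 .$$
This function is jointly convex in $(\bar z,f,y)$ and non-increasing in $y$. It charges each response for its excursions above the level $y$. The next two lemmas compare it with the variance in both directions.

**Lemma 1 (Lower bound).** Let $(\bar z,f)$ be the projection of a policy $\pi$, and let $y=\mathbb E_\pi g(z_t)$. Then $(\bar z,f)\in\mathcal S$ and
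$$g(\bar z)+\sum_k\mathbb Eg(f_k)\le y,\qquad \Psi_H^g(\bar z,f,y)\le V_H^g(\pi).$$

**Lemma 2 (Upper bound).** Let $(\bar z,f)\in\mathcal S$ and $y\ge g(\bar z)+\sum_k\mathbb Eg(f_k)$. Then the policy (4) satisfies
$$V_H^g\le\Psi^g_H(\bar z,f,y)+4y^2 .$$

The projection depends on neither $g$ nor $H$. Hence one superposition policy handles any number of risk constraints, including constraints on the input.

**Theorem 1.** Let $\pi$ be any policy and let $\pi'$ be the superposition policy of its projection. For every positive semi-definite quadratic form $g$, with $y=\mathbb E_\pi g(z_t)$:

(a) $\mathbb E_{\pi'}g(z_t)\le y$.

(b) $V_H^g(\pi')\le V_H^g(\pi)+4y^2$ for all $H\in\{1,2,\dots,\infty\}$.

(c) $\mathbb E_{\pi'}g(z_t)^r\le(1+\epsilon)\,\mathbb E_\pi g(z_t)^r+C_{r,\epsilon}\,y^r$ for all $r\ge2$ and $\epsilon>0$, where $C_{r,\epsilon}$ depends only on $r$ and $\epsilon$.

### 3.3 Convex Relaxation

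Write $\Psi_H=\Psi_H^q$. We replace (2) by the convex program
$$\underset{(\bar z,f)\in\mathcal S,\ y}{\text{minimize}}\ \ y\quad\text{subject to }\ J(\bar z,f)\le y,\quad \Psi_H(\bar z,f,y)\le\rho.\tag{7}$$
Every expectation in (7) is over a single disturbance, so no scenario tree or value function is needed.

**Theorem 2.** Suppose that Assumption 1 holds and (2) is feasible. Then (7) attains its minimum $y^*$, and $y^*\le J^*$. The superposition policy of any minimizer satisfies
$$J\le J^*\qquad\text{and}\qquad V_H\le\rho+4(J^*)^2 .$$

The relative violation $4(J^*)^2/\rho$ is small when the standard deviation of the cost dominates its mean, which is the regime of rare and large disturbances. To quantify this, let $m_4=\operatorname{Var}(e^\top Qe)$. Appendix A shows that every feasible tolerance satisfies
$$\sqrt\rho\ge\sqrt{m_4}-J^*.\tag{8}$$
Thus the relative violation tends to zero as $(J^*)^2/m_4\to0$, uniformly over systems and horizons. When $\rho\ll(J^*)^2$, the guarantee is weak.

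### 3.4 Computational Complexity

We measure the conditioning of an instance by a single number $\Gamma\ge2$.

**Assumption 2.** $B$ has full column rank, and a gain $K$ is given with $\|(A-BK)^k\|\le\Gamma(1-1/\Gamma)^k$ for all $k$. The quantities $n$, $m$, $\|A\|$, $\|B\|$, $\|B^\dagger\|$, $\|K\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$, $\mathbb E\|w_t\|^4$ and $\rho$ are at most $\Gamma$.

**Theorem 3.** Consider rational instances satisfying Assumptions 1 and 2, with a cost budget $y\le\Gamma$ and a noise law given as a finite list of atoms.

(a) For every $H$ and $\epsilon\in(0,1)$, an algorithm running in time polynomial in the input length, $\Gamma$ and $1/\epsilon$ either returns a policy with
$$J\le y+\epsilon,\qquad V_H\le\rho+4y^2+\epsilon,$$
or correctly reports that no policy has $J\le y$ and $V_H\le\rho$.

(b) There is a universal constant $c_0>0$ such that, for every constant $C\ge1$, it is NP-hard to distinguish between the following cases:

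- some policy has $J\le y$ and $V_\infty\le\rho$;
- every policy with $J\le Cy$ has $V_\infty>\rho+c_0y^2$.

This holds even when $A$ is nilpotent, $\Gamma$ is polynomial in the input length, and $\rho\ge Cy^2$.

Unless P = NP, the best additive error achievable in polynomial time for the stationary variance is therefore $\Theta(y^2)$. Neither a richer policy class nor a constant-factor increase in cost changes this order.

## 4 Primal-dual Learning Algorithm for the Variance-constrained LQR

Suppose now that $(A,B)$ and the noise law are unknown. The variable $f$ in (7) is infinite-dimensional. Once the constraints are dualized, however, the problem separates over the values of $e$, and only finitely many parameters have to be learned.

### 4.1 The Lagrangian Function

Let $(\hat A,\hat B,\hat w)$ be an estimate of $(A,B,\bar w)$, and fix a memory $N$. For $e\in\mathbb R^n$ and $a=(a_0,\dots,a_{N-1})\in\mathbb R^{mN}$, define the linear maps $F_k(e,a)$ by
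$$F_0^x=e,\qquad F_k^u=-KF_k^x+a_k,\qquad F^x_{k+1}=\hat AF_k^x+\hat BF_k^u,$$
where $a_k=0$ for $k\ge N$. The primal variable $X=(\bar z,y)$ and the multiplier $\mu=(\mu_1,\mu_2,\mu_3)$ range over
$$\begin{aligned}\mathcal X&=\{(\bar z,y):\ \bar x=\hat A\bar x+\hat B\bar u+\hat w,\ \ c(\bar z)\le y\le2\Gamma\},\\ \mathcal M&=[0,\Lambda]^2\times\{\mu_3\in\mathbb R^{mN}:\|\mu_3\|\le\Lambda'\}.\end{aligned}$$
With a regularization weight $\delta>0$, the Lagrangian of one sample is
$$\begin{aligned}\ell(X,a,\mu;e)={}&y+\mu_1\Big(c(\bar z)+\sum_kc(F_k)-y\Big)+\mu_2\Big(\sum_{k<H}[q(\bar z+F_k)-y]_+^2-\rho\Big)\\&+\mu_3^\top a+\delta\,(1+\|e\|^2+\|a\|^2)^2 .\end{aligned}$$
The multiplier $\mu_3$ enforces the zero-mean condition in (3). Minimizing $\ell$ over $a$ is a deterministic, strongly convex control problem.

### 4.2 Primal-dual Algorithm

**Algorithm 1** (Primal-dual learning of a superposition policy)

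1. From $x_0=0$, apply $u_t=-Kx_t+v_t$ for $2T$ steps, with $v_t$ i.i.d. uniform on $\{\pm1\}^m$.
2. Fit $(\hat A,\hat B,\hat w)$ by least squares on the first $T$ transitions. Write $\hat e_t=x_{t+1}-\hat Ax_t-\hat Bu_t-\hat w$.
3. Choose any $(X^T,\mu^T)\in\mathcal X\times\mathcal M$. For $t=T,\dots,2T-1$, let $a^t(\cdot)=\operatorname{argmin}_a\ell(X^t,a,\mu^t;\cdot)$ and update
$$X^{t+1}=\Pi_{\mathcal X}(X^t-\eta\nabla_X\ell),\qquad\mu^{t+1}=\Pi_{\mathcal M}(\mu^t+\eta\nabla_\mu\ell).$$
Here $\Pi$ is the Euclidean projection, and the gradients are taken at $(X^t,a^t(\hat e_t),\mu^t;\hat e_t)$.
4. Let $\bar X=(\bar z,\bar y)$ and $\bar a(\cdot)$ be the averages of $X^t$ and $a^t(\cdot)$ over these $T$ iterations. Return the controller
$$u_t=\bar u-K(x_t-\bar x)+\sum_{k<N}\bar a_k(\hat e_{t-1-k}).\tag{9}$$

The map $\bar a$ is stored through the iterates $(X^t,\mu^t)$ and evaluated by convex minimization.

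**Theorem 4.** Suppose that Assumptions 1 and 2 hold, $W\succeq I/\Gamma$, $J^*\le\Gamma$, and $\mathbb E\|w_t\|^p\le\Gamma$ for some $p\in(4,8]$. For $\epsilon,\beta\in(0,1)$, there are $N,\Lambda,\Lambda',1/\delta$ polynomial in $\Gamma/\epsilon$ with the following property. If
$$T\ge\operatorname{poly}\big(\Gamma/(\epsilon\beta)\big)^{p/(p-4)}\qquad\text{and}\qquad\eta=T^{-4/p},$$
then, with probability at least $1-\beta$, the true system under (9) converges exponentially to a steady state with
$$J\le J^*+\epsilon,\qquad V_H\le\rho+4(J^*)^2+\epsilon .$$
If only the fourth moment is finite, the same holds with $\eta=T^{-1/2}$ for all sufficiently large $T$.

Compared with Zhao and You (2021), the theorem needs neither bounded noise, nor Slater's condition, nor an oracle built from the noise moments. On the other hand, it uses state-input data and a fitted model, whereas their method needs only cost evaluations. We have not optimized the polynomials.

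## 5 An Analytical Example

We now show that nonlinearity is necessary. For $b\ge2$, consider
$$x^{(1)}_{t+1}=\omega_t,\qquad x^{(2)}_{t+1}=bx_t^{(1)}+u_t,\qquad Q=I,\quad R=b^2,\quad\rho=b^6 .$$
The noise $\omega_t$ is symmetric, with $|\omega_t|=b^4$ with probability $b^{-10}$ and $|\omega_t|=1$ otherwise.

**Proposition 1.** For every $H\ge2$, the policy of Theorem 2 has $J\le J^*$ and $V_H\le(1+36/b^2)\rho$. Every affine policy, with any memory, has
$$J\ge\frac{b^2}{12}J^*\qquad\text{or}\qquad V_H\ge\frac{b^4}{32}\rho .$$

*Proof.* The policy $u_t=-bx_t^{(1)}\mathbf 1\{|x_t^{(1)}|>1\}$ has $J\le1+b^{-2}+2b^2\le3b^2$ and
$$V_H\le V_\infty=b^{-10}(1-b^{-10})\big((b^8-1)^2+b^4\big)\le\rho .$$
Hence $J^*\le3b^2$, which gives the first claim.

An affine policy has $f_0^u=\kappa\omega$ and $f_1^x=(0,(b+\kappa)\omega)$ for some $\kappa$. If $|\kappa|\ge b/2$, then $J\ge b^2\kappa^2\ge b^4/4$. Otherwise, the variance formula (11) below and the symmetry of $\omega$ give
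$$V_H\ge\operatorname{Var}q(\bar z+f_1)\ge(b/2)^4\operatorname{Var}(\omega^2)\ge b^{10}/32.\qquad\blacksquare$$

A good controller cancels the rare disturbances and ignores the frequent ones. An affine controller must treat both alike.

## 6 Conclusion

We have shown that superposition policies solve the variance-constrained LQR at every prediction horizon, up to an additive error of four times the squared optimal cost. They can be computed by convex optimization and learned by a primal-dual method. For the stationary variance, the order of the error cannot be improved in polynomial time unless P = NP.

We have not determined the sharp constant between $c_0$ and $4$, or the complexity for a fixed small horizon such as $H=2$. Partial observation and the optimal sample complexity also remain open.

## Appendix A. Proofs in Sections 3.2 and 3.3

In this appendix, $\langle\cdot,\cdot\rangle$ is the bilinear form of $g$ and $|z|=\sqrt{g(z)}$. We abbreviate $f_k(e_{-1-k})$ to $f_k$.

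### A.1 Proof of Lemma 1

Taking expectations in (1) shows that $\bar z$ is an equilibrium, so
$$x_0-\bar x=[A\ \ B](z_{-1}-\bar z)+e_{-1}.$$
Conditioning on $e_{-1}$, which is independent of $z_{-1}$, gives $f_0^x(e)=e$. Conditioning on $e_{-2-k}$ and using stationarity gives $f^x_{k+1}(e)=[A\ \ B]f_k(e)$. Also $\mathbb Ef_k=0$.

Centered functions of different noises are orthogonal. Bessel's inequality therefore gives, for every centered $D\in L^2$,
$$\sum_k\mathbb E\big(\mathbb E[D\mid e_{-1-k}]\big)^2\le\mathbb ED^2.\tag{10}$$
Applying (10) to linear functionals of $z_0-\bar z$ yields $\sum_k\mathbb E\|f_k\|^2<\infty$ and $g(\bar z)+\sum_k\mathbb Eg(f_k)\le y$.

Suppose that $V_H^g(\pi)<\infty$. Let $D=g(z_0)-\mathbb E[g(z_0)\mid h_{-H}]$, or $D=g(z_0)-y$ if $H=\infty$. For $k<H$, the noise $e_{-1-k}$ is independent of $h_{-H}$. By Jensen's inequality,
$$\mathbb E[D\mid e_{-1-k}]=\mathbb E[g(z_0)\mid e_{-1-k}]-y\ge g(\bar z+f_k)-y .$$
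Taking positive parts, squaring and using (10) completes the proof. ∎

### A.2 Proof of Lemma 2

Assume $\Psi_H^g<\infty$. Put
$$s=y-|\bar z|^2,\qquad\sigma^2=\sum_k\mathbb E|f_k|^2\le s,\qquad d_k=g(\bar z+f_k)-g(\bar z)=|f_k|^2+2\langle\bar z,f_k\rangle .$$
We claim that
$$d_k^2\le[d_k-s]_+^2+(2s+4|\bar z|^2)|f_k|^2 .$$
If $d_k\le0$, then $|d_k|\le2|\bar z||f_k|$ and the claim holds. Otherwise, with $b=\min\{d_k,s\}$,
$$d_k^2-[d_k-s]_+^2=2bd_k-b^2\le2s|f_k|^2+\big(4b|\bar z||f_k|-b^2\big)\le(2s+4|\bar z|^2)|f_k|^2 .$$
Since $d_k-s=g(\bar z+f_k)-y$, summing gives $\sum_{k<H}\mathbb Ed_k^2\le\Psi_H^g+(2s+4|\bar z|^2)\sigma^2$.

Next, expand
$$g(z_0)=g(\bar z)+\sum_kd_k+2\sum_{j<k}\langle f_j,f_k\rangle,$$
as an $L^1$ limit over the partial sums of (4). Under (4), the history $h_{-H}$ generates the same $\sigma$-field as $(e_{-1-k})_{k\ge H}$. Subtracting the conditional expectation thus leaves the terms $d_k-\mathbb Ed_k$ with $k<H$, and the terms $2\langle f_j,f_k\rangle$ with $j<k$ and $j<H$. These are pairwise orthogonal, because the $f_k$ are independent and centered. Hence
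$$V_H^g=\sum_{k<H}\operatorname{Var}d_k+4\sum_{j<k,\ j<H}\mathbb E\langle f_j,f_k\rangle^2 .\tag{11}$$
The last term is at most $4\sum_{j<k}\mathbb E|f_j|^2\,\mathbb E|f_k|^2\le2\sigma^4\le2s\sigma^2$. Therefore
$$V_H^g\le\Psi_H^g+4(s+|\bar z|^2)\sigma^2\le\Psi_H^g+4y^2.\qquad\blacksquare$$

### A.3 Proof of Theorem 1

Parts (a) and (b) follow from Lemmas 1 and 2. For (c), assume $\mathbb E_\pi g(z_0)^r<\infty$ and $\epsilon<1$. Below, $C$ denotes constants depending only on $r$ and $\epsilon$.

For $\tau\ge0$, let $D_\tau=[g(z_0)-\tau]_+$ under $\pi$. Since $\mathbb ED_\tau\le y$, Jensen's inequality gives
$$g(\bar z+f_k)-y-\tau\le\mathbb E[D_\tau\mid e_{-1-k}]-\mathbb ED_\tau .$$
By (10), $\sum_k\mathbb E[g(\bar z+f_k)-y-\tau]_+^2\le\mathbb ED_\tau^2$. Take $\tau=0$ if $r=2$, and integrate against $\tau^{r-3}d\tau$ if $r>2$. This gives
$$\sum_k\mathbb E[g(\bar z+f_k)-y]_+^r\le\mathbb E_\pi g(z_0)^r .$$
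Since $|\bar z|^2\le y$, separating the cases of large and bounded $|f_k|^2/y$ shows that
$$|f_k|^{2r}\le(1+\epsilon)[g(\bar z+f_k)-y]_+^r+Cy^{r-1}|f_k|^2 .$$
Thus $\sum_k\mathbb E|f_k|^{2r}\le(1+\epsilon)\mathbb E_\pi g(z_0)^r+Cy^r$.

It remains to prove a form of the inequality of Rosenthal (1970). For all vectors $s$ and $v$,
$$|s+v|^{2r}\le|s|^{2r}+2r|s|^{2r-2}\langle s,v\rangle+C|s|^{2r-2}|v|^2+(1+\epsilon)|v|^{2r}.$$
This follows from the triangle inequality when $|v|/|s|$ is large, and from Taylor's theorem otherwise. Apply it along the partial sums $S_j=\bar z+\sum_{k<j}f_k$. Since $\mathbb E|S_j|^{2r-2}$ is non-decreasing in $j$,
$$\mathbb E|S_j|^{2r}\le y^r+Cy\,\mathbb E|S_j|^{2r-2}+(1+\epsilon)\sum_k\mathbb E|f_k|^{2r}.$$
By Young's inequality, the middle term is at most $\epsilon\mathbb E|S_j|^{2r}+Cy^r$. Rearrange, apply Fatou's lemma and rescale $\epsilon$. ∎

### A.4 Proof of Theorem 2 and of (8)

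Let $\pi$ be feasible for (2). Apply Lemma 1 with $g=c$ and with $g=q$, and recall that $\Psi_H$ is non-increasing in $y$. It follows that the projection of $\pi$, with $y=J(\pi)$, is feasible for (7). Hence $y^*\le J^*$.

The feasible points with $y\le J^*+1$ form a bounded convex subset of a Hilbert space, which is closed by Fatou's lemma. This set is weakly compact, so the minimum is attained. A minimizer has $J\le y^*$, and $V_H\le\rho+4(y^*)^2$ by Lemma 2.

For (8), the term $k=0$ of (10) gives $V_H(\pi)\ge\operatorname{Var}(e^\top Qe+2\bar x^\top Qe)$. The standard deviation of $2\bar x^\top Qe$ is at most $\bar x^\top Q\bar x+\mathbb Ee^\top Qe\le J(\pi)$. Thus $\sqrt\rho\ge\sqrt{m_4}-J(\pi)$ for every feasible $\pi$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Two Technical Lemmas

We write $P_0$ for a polynomial in $\Gamma$, and $P_1$ for a polynomial in $\Gamma$ and $N$. Both may change from line to line.

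**Lemma 3 (Regularity).** For a deterministic sequence $s=(s_k)$, let $\|s\|_1=\sum_k\|s_k\|$. On the convex set $\{c(\bar z)\le y\le2\Gamma,\ \|s\|_1\le r\}$, the functions
$$c(\bar z)+\sum_kc(s_k)\qquad\text{and}\qquad\sum_{k<H}[q(\bar z+s_k)-y]_+^2$$
are convex and $P_0(1+r)^3$-Lipschitz in $(\bar z,y,s)$. Their gradients are $P_0(1+r)^2$-Lipschitz in $s$.

*Proof.* Since $q(\bar z)\le y$,
$$[q(\bar z+s_k)-y]_+\le P_0(\|s_k\|+\|s_k\|^2).\tag{12}$$
Hence the gradient of the $k$th summand has norm at most $P_0(1+r)^2\|s_k\|$. It is also $P_0(1+r)^2$-Lipschitz in $s_k$. Summing over $k$ proves the bounds, and convexity holds term by term. ∎

**Lemma 4 (Finite memory).** Let $(\bar z,f,y)$ be feasible for (7) with $y\le\Gamma$. For every $N$, there is a centered map $a^\circ:\mathbb R^n\to\mathbb R^{mN}$ with $\mathbb E\|a^\circ\|^4\le P_0N$, whose response $f^\circ$ under (5) satisfies
$$J(\bar z,f^\circ)\le y+P_0/N,\qquad\Psi_H(\bar z,f^\circ,y)\le\rho+P_0/N .$$

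*Proof.* If $q(f_k)\ge16y$, then $q(\bar z+f_k)-y\ge q(f_k)/2$. Hence
$$\sum_{k<H}\mathbb Eq(f_k)^2\le4\rho+16y^2 .$$
If $H<\infty$, continue each response from the state $f^x_{H-1}$ with the optimal LQR gain. This preserves (3) and $\Psi_H$, and does not increase $J$. Comparing its cost-to-go with that of $K$ gives $\sum_{k\ge H-1}\|f_k\|^2\le P_0\|f^x_{H-1}\|^2$. For the earlier inputs, use $f_k^u=B^\dagger(f_{k+1}^x-Af_k^x)$. For every $H$, we obtain
$$\sum_k\mathbb E\big(\|f_k\|^2+\|f_k\|^4\big)\le P_0 .$$

Choose $\tau\in\{1,\dots,N\}$ with $\mathbb E(\|f_\tau^x\|^2+\|f^x_\tau\|^4)\le P_0/N$. Set $a_k^\circ=f_k^u+Kf_k^x$ for $k<\tau$, and $a^\circ_k=0$ otherwise. Then $\mathbb E\|a^\circ\|^4\le N\sum_k\mathbb E\|a_k^\circ\|^4\le P_0N$. The response is unchanged before time $\tau$, and afterwards its state is $(A-BK)^{k-\tau}f_\tau^x$. By (12), this tail adds at most $P_0/N$ to $J$ and to $\Psi_H$. ∎

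### B.2 Proof of Part (a)

Let $\epsilon'=\epsilon/P_0$ and $N=\lceil P_0/\epsilon'\rceil$. The variables are $l$ and the table of values $a(e)\in\mathbb R^{mN}$ in (5), restricted to the subspace $\mathbb Ea=0$.

On the set $\{J\le y+\epsilon'\}$, the logarithms of their norms are polynomially bounded. By (12) and geometric decay, the terms of $\Psi_H(\bar z,f,y+\epsilon')$ beyond a polynomial index $H'$ sum to at most $\epsilon'$ on this set. Consider the explicit convex constraints
$$J\le y+\epsilon',\qquad\Psi_{\min\{H,H'\}}(\bar z,f,y+\epsilon')\le\rho+\epsilon' .$$
By Lemma 2, every solution has $V_H\le\rho+2\epsilon'+4(y+\epsilon')^2\le\rho+4y^2+\epsilon$.

If some policy has $J\le y$ and $V_H\le\rho$, then Lemmas 1, 3 and 4 show that the solution set contains a ball of radius $\epsilon'/P_1$ in the subspace. In polynomial time, the ellipsoid method (Grötschel et al., 1988) either finds a solution or certifies that there is no such ball. ∎

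### B.3 Proof of Part (b)

New symbols in this subsection are local to it. We use two published results.

- **Set splitting** (Guruswami, 2004). There is a rational $\gamma\in(0,1)$ for which the following is NP-hard. Given a family of triples, decide whether some two-colouring leaves no triple monochromatic, or every two-colouring leaves at least a fraction $\gamma$ monochromatic.
- **Legendre symbols** (Mauduit and Sárközy, 1997). Let $\chi_j$ be the Legendre symbol modulo a sufficiently large prime $P$. If $I$ and $I+h$ are intervals in $[1,P-1]$ and $h\ne0$, then $|\sum_{j\in I}\chi_j\chi_{j+h}|\le18\sqrt P\log P$. The same bound holds for $|\sum_{j\in I}\chi_j|$.

In the reduction, a rare alarm asks the controller to commit to a colouring, and the state cost then tests that colouring over a long window. The Legendre symbols prevent other inputs from masking a failed test.

**Construction.** Let the ground set have $d$ elements. To each triple $\{i,j,k\}$, associate the four linear forms $v_i$, $v_j$, $v_k$ and $v_i+v_j+v_k$ on $\mathbb R^d$. Call all these forms $\alpha_1,\dots,\alpha_M$. We may assume $d\le M$ and, by repeating triples, that $M$ is large. All $o(1)$ terms refer to $M\to\infty$.

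In the first case of set splitting, some $v^*\in\{\pm1\}^d$ has $\alpha_i(v^*)^2=1$ for all $i$. In the second case,
$$\sum_i|\alpha_i(v)^2-1|\ge\gamma M/6\qquad\text{for all }v\in\mathbb R^d.\tag{13}$$
Indeed, the signs of $v$ leave at least $\gamma M/4$ triples monochromatic. In each of them, either some coordinate has square at most $1/4$, or the sum has square at least $9/4$.

Put $L=M^2$ and $N=M^3$, and split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_M$ of length $L$. Take a prime $P\in(N,2N]$. The two character sums above are then at most $\theta L$, where $\theta=o(1)$.

Let $\delta=\gamma^2/1800$, and let the alarms $s_t$ be i.i.d. Bernoulli$(\delta/N)$. The input is $u_t=(v_t,\phi_t)\in\mathbb R^d\times\mathbb R$. The state is the shift register
$$x_t=(s_t,\dots,s_{t-N},u_{t-1},\dots,u_{t-N}),$$
driven by $w_t=(s_{t+1},0,\dots,0)$. Set $R=I$ and $q(z_t)=q^0_t+N^{-2}\|x_t\|^2$, where
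$$q_t^0=\sum_{i=1}^M\sum_{j\in I_i}\Big(\frac{1+\chi_j}2\,\alpha_i(v_{t-j})^2+\frac{1-\chi_j}2\,s_{t-j}^2\Big)+\sum_{j=1}^L\phi_{t-j}^2 .$$
The matrix $A$ is nilpotent, and Assumptions 1 and 2 hold with $K=0$ and $\Gamma$ polynomial in $M$.

**First case.** Let $n_t=\sum_{j=1}^Ns_{t-j}$, and use $v_t=s_tv^*$ and $\phi_t=\mathbf 1\{n_t=0\}/\sqrt L$. Then
$$q_t^0=n_t+\frac1L\sum_{j=1}^L\mathbf 1\{n_{t-j}=0\}.$$
The count $n_t$ changes during $[t-L,t]$ with probability at most $2\delta L/N=o(1)$. If it does not change, then $q_t^0=1+[n_t-1]_+$. Otherwise $q^0_t$ differs from this value by at most one.

Moreover, $\mathbb E[n_t-1]_+^2\le\mathbb En_t(n_t-1)\le\delta^2$, and $N^{-2}\|x_t\|^2=o(1)$ uniformly. Hence $\|q(z_t)-1\|_{L^2}\le\delta+o(1)$. Since $\mathbb E\|u_t\|^2=o(1)$, we get $J\le3/2$ and $V_\infty\le2\delta^2$.

**Second case.** Take any policy with $J\le2C$, and let $\bar q=\mathbb Eq(z_t)$. Then $\bar q\le2C$ and $\mathbb E\|x_t\|^2\le1+2CN$.

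As a function of $t$, the cost $q_t^0$ is a sum of nonnegative *pulses*, one for each time $r$ and block $i$. The pulse $(r,i)$ is
$$t\mapsto\mathbf 1\{t-r\in I_i\}(a+b\chi_{t-r}),$$
where
$$a=\tfrac12\big(\alpha_i(v_r)^2+s_r\big)+\mathbf 1\{i=1\}\phi_r^2,\qquad b=\tfrac12\big(\alpha_i(v_r)^2-s_r\big).$$
Since $|b|\le a$, its sum over $t$, which we call its mass, is at least $aL(1-\theta)\ge aL/2$.

Correlate each pulse with $\chi_t$ on each of the time intervals $I_1,\dots,I_M$. A pulse meets at most two of these intervals. Each correlation has absolute value at most $2a\theta L$, except that the pulse $(0,i)$ contributes an additional term $bL$ on $I_i$. So, apart from these terms, a pulse contributes in total at most $8\theta$ times its mass. Every pulse that meets $[1,N]$ is supported in $[1-N,2N]$.

Apply these bounds to the sums $\sum_{t\in I_i}\chi_t(q(z_t)-\bar q)$ and add their absolute values over $i$. On the event $s_0=1$, using (13), we obtain
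$$\begin{aligned}\frac{\gamma N}{12}&\le\frac L2\sum_i|\alpha_i(v_0)^2-1|\\&\le\sum_{t=1}^N\big(|q(z_t)-\bar q|+N^{-2}\|x_t\|^2+\theta\bar q\big)+8\theta\sum_{t=1-N}^{2N}q_t^0 .\end{aligned}\tag{14}$$

Let $\iota_r=s_r\prod_{j=1}^N(1-s_{r-j})$ indicate an isolated alarm. Any $N$ consecutive times contain at most one isolated alarm, and $\nu:=N\mathbb E\iota_0\in[\delta/2,\delta]$.

Multiply (14) by $\iota_0$ and take expectations. By stationarity and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\iota_0\sum_{t=1}^N|q(z_t)-\bar q|\Big]=\mathbb E\Big[|q(z_0)-\bar q|\sum_{t=1}^N\iota_{-t}\Big]\le\sqrt{\nu V_\infty}.$$
The same shift bounds the other terms by $N^{-2}\mathbb E\|x_0\|^2+25\theta\bar q=o(1)$. Hence $\gamma\nu/12\le\sqrt{\nu V_\infty}+o(1)$, and
$$V_\infty\ge\frac{\delta\gamma^2}{288}-o(1)>6\delta^2 .$$
This proves the gap with $y=2$, $\rho=2\delta^2$ and $c_0=\delta^2$.

**Large tolerances.** Append a state $x'_{t+1}=\zeta_t$ with unit weight in $Q$. Here $\zeta_t$ is independent of the alarms, equals an integer $k$ with probability $1/(4k^2)$, and is zero otherwise. The coordinate $x_t'$ is independent of the rest of $x_t$. Under every policy, it therefore adds exactly $1/4$ to $J$ and $k^2/4-1/16$ to $V_\infty$. Increase $\rho$ by the latter amount. Both cases persist with $y=2$, and $\rho\ge Cy^2$ for a large constant $k$. ∎

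## Appendix C. Proof of Theorem 4

Let $P_2$ denote polynomials in $(\Gamma,N,1/\delta)$, and $P_3$ polynomials in $(\Gamma,N,1/\delta,\Lambda,\Lambda')$. We prove the theorem with error $P_0\epsilon$, which suffices after rescaling $\epsilon$. The parameters are chosen in the order
$$\Lambda=2\Gamma/\epsilon,\qquad N=\lceil P_0\Lambda/\epsilon\rceil,\qquad\delta=\epsilon/P_1,\qquad\Lambda'=P_2/\epsilon,$$
with sufficiently large polynomials.

### C.1 Model Error

Let $\varphi_t=(z_t,1)$ and $\Delta=[A\ B\ \bar w]-[\hat A\ \hat B\ \hat w]$, so that $\hat e_t=e_t+\Delta\varphi_t$.

Along the training trajectory, $\mathbb E\|\varphi_t\|^p\le P_0$. For $t\ge1$, the vector $(x_t-\mathbb Ex_t,v_t,1)$ has second moment at least $I/\Gamma$, so $\mathbb E\varphi_t\varphi_t^\top\succeq I/P_0$.

By geometric stability, resampling one pair $(w_s,v_s)$ changes $\sum_{t<T}\varphi_t\varphi_t^\top$ by at most $P_0$ in $L^2$. The Efron–Stein inequality then bounds the variance of this sum by $P_0T$. Also, $\mathbb E\|\sum_{t<T}e_t\varphi_t^\top\|_F^2\le P_0T$, since the summands are martingale differences. For $T\ge P_0/\beta$, Chebyshev's inequality shows that the event
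$$\mathcal E=\{\|\Delta\|\le d\},\qquad d=P_0/\sqrt{\beta T},$$
has probability at least $1-\beta/2$.

We work on $\mathcal E$ from now on. The condition on $T$ makes $d\le\epsilon\beta/P_3$. In particular,
$$\|(\hat A-\hat BK)^k\|\le\Gamma\big(1-1/(2\Gamma)\big)^k,\qquad\sum_k\|F_k\|\le P_1 .$$
The maps $F_k$ differ from those of the true model by at most $P_1d$ in total norm.

### C.2 Lipschitz Continuity of the Responses

Fix $\theta=(X,\mu)$, and let $a(e)$ minimize $\ell$. Put $b=(e,a(e))$, $b'=(e',a(e'))$ and $r^2=1+\|b\|^2+\|b'\|^2$. The function $\ell$ is convex in $b$, and differentiating its regularizer gives
$$\langle\nabla_b\ell(b)-\nabla_b\ell(b'),\,b-b'\rangle\ge2\delta r^2\|b-b'\|^2 .$$
The $a$-components of both gradients vanish. By Lemma 3, the left side is therefore at most $P_3r^2\|b-b'\|\,\|e-e'\|$. Thus $a(\cdot)$ is globally $P_3$-Lipschitz. Strong convexity also gives $\|a(0)\|\le P_3$.

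Let $G(\theta;e)=(\nabla_X\ell,-\nabla_\mu\ell)$, evaluated at $a(e)$. By Lemma 3,
$$\begin{gathered}\|G(\theta;e)\|\le P_3(1+\|e\|)^4,\\ \|G(\theta;e)-G(\theta;e')\|\le P_3(1+\|e\|+\|e'\|)^3\|e-e'\|.\end{gathered}\tag{15}$$

### C.3 Convergence of the Primal-dual Iteration

Let $\mathcal L(X,a,\mu)=\mathbb E_e\,\ell(X,a(e),\mu;e)$, $\theta^t=(X^t,\mu^t)$ and $G^t=\mathbb E_eG(\theta^t;e)$. The function $\ell$ is jointly convex in $(X,a)$ and affine in $\mu$, and $\nabla_a\ell=0$ at $a^t(e)$. Hence, for every comparator $(X,a,\mu)$,
$$\mathcal L(\bar X,\bar a,\mu)-\frac1T\sum_t\mathcal L(X,a,\mu^t)\le\mathcal R:=\max_{\theta\in\mathcal X\times\mathcal M}\frac1T\sum_t\langle G^t,\theta^t-\theta\rangle.\tag{16}$$
Taking the averaged iterates as the comparator shows that $\mathcal R\ge0$.

We bound $\mathcal R$ by the auxiliary-sequence argument of Nemirovski et al. (2009). As in Liu (2025), a bounded domain makes gradient clipping unnecessary. Let $D\le P_3$ be the diameter of $\mathcal X\times\mathcal M$. A projected step $\theta^+=\Pi(\theta'-\eta v)$ moves by at most $\min\{\eta\|v\|,D\}$, so
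$$\langle v,\theta'-\theta\rangle\le\frac{\|\theta'-\theta\|^2-\|\theta^+-\theta\|^2}{2\eta}+\min\{\eta\|v\|^2,D\|v\|\}.\tag{17}$$
The minimum is at most $\eta^{p/4-1}D^{2-p/4}\|v\|^{p/4}$.

Put $\zeta^t=G^t-G(\theta^t;\hat e_t)$, and define $\tilde\theta^{t+1}=\Pi(\tilde\theta^t-\eta\zeta^t)$ with $\tilde\theta^T=\theta^T$. Then
$$\langle G^t,\theta^t-\theta\rangle=\langle G(\theta^t;\hat e_t),\theta^t-\theta\rangle+\langle\zeta^t,\tilde\theta^t-\theta\rangle+\langle\zeta^t,\theta^t-\tilde\theta^t\rangle .$$
Apply (17) to the first two terms and telescope. The third term would have zero conditional mean if $\hat e_t$ were $e_t$, because $e_t$ is independent of $\mathcal E$, $\theta^t$ and $\tilde\theta^t$. By (15), its expectation on $\mathcal E$ is at most $P_3d$. Thus
$$\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\le P_3\Big(\frac1{\eta T}+\eta^{p/4-1}+d\Big)\le\frac{\epsilon\beta}2 .$$
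By Markov's inequality, $\mathcal E$ and $\mathcal R\le\epsilon$ hold together with probability at least $1-\beta$.

With only four moments, the variables $(1+\|e_t\|+\|\varphi_t\|)^4$ are uniformly integrable, since $\varphi_t$ is a geometrically weighted sum of i.i.d. terms. The expectation of the minimum in (17) then tends to zero with $\eta$, uniformly in $t$. The same conclusion follows for $\eta=T^{-1/2}$ and large $T$.

### C.4 Performance on the Estimated Model

Apply Lemma 4 to a minimizer of (7), and use the resulting $l$ and $a^\circ$ on the estimated model. The equilibrium moves by at most $P_0d$. Increasing $y^*$ by $P_0d$ therefore gives a point $X^\circ\in\mathcal X$. Since $\mathbb Ea^\circ=0$, Lemma 3 yields, for all $\mu\in\mathcal M$,
$$\mathcal L(X^\circ,a^\circ,\mu)\le y^*+\Lambda(P_0/N+P_1d)+\delta P_1\le y^*+\epsilon .$$

Let $\hat J$ and $\hat\Psi$ be the expressions $J(\bar z,f)$ and $\Psi_H(\bar z,f,\bar y)$ at $f=F(e,\bar a(e))$. Maximizing (16) over $\mu$ gives
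$$\bar y+\Lambda[\hat J-\bar y]_++\Lambda[\hat\Psi-\rho]_++\Lambda'\|\mathbb E\bar a\|+\delta\,\mathbb E\|\bar a\|^4\le y^*+2\epsilon\le2\Gamma .$$
Consequently,
$$\bar y\le y^*+2\epsilon,\quad\hat J\le\bar y+\epsilon,\quad\hat\Psi\le\rho+\epsilon,\quad\|\mathbb E\bar a\|\le\frac{2\Gamma}{\Lambda'},\quad\mathbb E\|\bar a\|^4\le\frac{2\Gamma}\delta .$$
The last bound does not involve $\Lambda'$. By Lemma 3, replacing $\bar a$ with $\bar a-\mathbb E\bar a$ changes $\hat J$ and $\hat\Psi$ by at most $P_2/\Lambda'\le\epsilon$.

The centered map defines a superposition policy $\tilde z$ for the estimated model with noise $\hat w+e_t$, and $\|\tilde z_t\|_{L^4}\le P_2$. By Lemma 2,
$$J(\tilde z)\le y^*+4\epsilon,\qquad V_H(\tilde z)\le\rho+2\epsilon+4(y^*+4\epsilon)^2.\tag{18}$$

### C.5 Performance on the True System

The true system satisfies $x_{t+1}=\hat Ax_t+\hat Bu_t+\hat w+\hat e_t$ by the definition of $\hat e_t$. Its steady state under (9) is therefore characterized by
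$$z_t=\bar z+\sum_{k\ge0}F_k\big(\hat e_{t-1-k},\bar a(\hat e_{t-1-k})\big),\qquad\hat e_s=e_s+\Delta\,(z_s,1).$$
By Appendix C.2, the right side is Lipschitz in $z_{t-1-k}$ with constant $P_3d\|F_k\|$. These constants decay geometrically and sum to at most $1/2$.

The contraction principle gives a unique stationary $L^4$ solution that is a function of past noises. The same Lipschitz bound, applied pathwise, shows that the trajectory from any initial condition converges to it exponentially. Comparing this solution with $\tilde z$ gives
$$\|z_t-\tilde z_t\|_{L^4}\le P_1/\Lambda'+P_3d\le\epsilon/P_2 .$$
Hence $|J(z)-J(\tilde z)|\le\epsilon$ and $\|q(z_t)-q(\tilde z_t)\|_{L^2}\le\epsilon$.

Both processes generate the noise filtration, so $\sqrt{V_H(z)}\le\sqrt{V_H(\tilde z)}+\epsilon$. Combining this with (18) and $y^*\le J^*\le\Gamma$ gives
$$J(z)\le J^*+5\epsilon,\qquad V_H(z)\le\rho+4(J^*)^2+P_0\epsilon.\qquad\blacksquare$$
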